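# Choosing Friends by Validation Loss Needs the Whole History

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to decide whom to trust in Federated Learning (FL) is to give the clients whichever weights lower the target loss the most. We show that on smooth convex problems this is polynomially slower than plain averaging, even when every client shares the target's distribution and the target loss is known exactly. A longer horizon barely helps. If the weights are optimized exactly over blocks of $h$ rounds, the worst-case error after $T$ rounds is of order $\min\{T^{-1/3},h^{-1/2}\}$, whereas averaging attains $T^{-1/2}$. The same lower bound holds for receding horizons and for reweighting the last $h$ rounds. To match averaging, the horizon must therefore be a constant fraction of the entire run. In contrast, one running sum per client is enough. It gives a method without tuning parameters that attains the optimal accelerated rate of a server that knows the friends, against any number of Byzantine clients.

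## 1 Introduction

FL trains a model on data held by many clients. When the model is meant for one particular client, the server must decide how much each of the other updates should count.

**Weights chosen by merit.** Tupitsa et al. (2024) let the target's loss decide. In each round their method, `MeritFed`, takes the convex combination of the received gradients that gives the smallest loss. For non-convex and Polyak–Łojasiewicz objectives, they prove the standard bounds of `SGD Ideal`, which averages over exactly the clients that share the target's distribution. They leave acceleration open and give no bound for general convex objectives.

**The horizon.** Their analysis compares the two methods over one step. The convex rate of SGD has a different source: SGD approaches the solution even while its loss fluctuates. A rule that lowers the loss in the short run may give up this progress. We determine how much is lost, how the loss depends on the horizon, and how to avoid it.

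### 1.1 Setup

There are $n$ clients, and the target's problem is to minimize $f(x)$ over $x\in\mathbb R^d$. An unknown set $\mathcal G$ of $G$ clients, the *friends*, return stochastic gradients $g_i(x,\xi_i^t)$ of $f$ in round $t$. The others return arbitrary vectors, which may depend on all samples drawn so far. We write $g_i^t$ for the reply of client $i$ at the iterate $x^t$.

The server can evaluate $f$. With $\Delta_1^n$ denoting the simplex, `MeritFed` sets

$$x^{t+1}=x^t-\gamma_t\sum_iw_i^tg_i^t,\qquad w^t\in\arg\min_{w\in\Delta_1^n}f\Big(x^t-\gamma_t\sum_iw_ig_i^t\Big).\tag{1}$$

### 1.2 Contribution

- **The exact price of a short horizon.** We determine, up to constants, the noise term in the worst-case rate of optimal $h$-round lookahead. The lower bound also covers receding horizons and sliding windows. It uses only honest clients and bounded additive noise (Theorem 3.4).
- **`MeritFed` can be slower than `SGD Ideal`.** For every choice of stepsizes, rule (1) has worst-case error $\Omega(T^{-1/3})$. On strongly convex quadratics it can lose a full condition number (Theorem 3.5).
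- **An optimal method: `MeritSum`.** A search over at most $2n+1$ coefficients per round attains the rate $LR^2/T^2+\sigma R/\sqrt{GT}$. It needs no knowledge of $\mathcal G$ or of the problem constants, and it competes with every fixed weighting of the clients (Theorem 3.6).

### 1.3 Related work

**Validation-based weights.** One-step improvement of a validation loss underlies example reweighting (Ren et al., 2018), Byzantine filtering (Xie et al., 2019), personalization (Zhang et al., 2021) and data mixing (Fan et al., 2024). Molodtsov et al. (2025) analyze relatives of (1), and their main convex guarantee bounds the gradient norm. Boudou et al. (2026) show that non-affine aggregation can destroy the monotonicity of convex gradients.

**Short-horizon bias.** The closest idea is due to Wu et al. (2018). Using a noisy quadratic model and experiments, they show that stepsizes tuned on a short horizon are too small. Our instances use their mechanism, a flat direction next to noisy sharp ones. Das et al. (2026) prove benefits of longer horizons for a bi-level formulation of data mixing. Zigzagging and jamming of exact line search are classical (Akaike, 1959; Wolfe, 1975). The exponent $1/3$ appears in analyses of SGD under gradient domination (Fatkhullin et al., 2022). To our knowledge, the worst-case rate of exact lookahead as a function of $h$ was not known.

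**Using history.** Accumulated gradients are a standard Byzantine defense under an honest majority (Alistarh et al., 2018; Karimireddy et al., 2021). Acceleration through a low-dimensional search that includes a weighted gradient sum goes back to Nemirovski (1982); see also Narkiss and Zibulevsky (2005) and Nesterov et al. (2021). `MeritSum` applies this device to each client separately. The rate it attains is that of Lan (2012) for a trusted oracle.

## 2 Merit-Based Aggregation with Short and Long Horizons

### 2.1 Horizon $h$

We consider two ways to lengthen the horizon of (1). In both we assume that the minima are attained.

**`Ahead(h)`.** Let $W_t\subseteq\mathbb R^n$ be nonempty sets with $\lambda W_t\subseteq W_t$ for all $\lambda\in[0,1]$. These coefficients include the stepsize. Examples are $\mathbb R^n$ and $\{w\ge0:\sum_iw_i\le\gamma_t\}$. At round $t$, the samples of the next $h$ rounds are drawn, and the server chooses $w^k\in W_{t+k}$, $0\le k<h$, to minimize $f(y^h)$, where

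$$y^0=x^t,\qquad y^{k+1}=y^k-\sum_iw_i^k\,g_i(y^k,\xi_i^{t+k}).$$

It executes between $1$ and $h$ steps of this plan and then plans again. The *block version* executes all $h$ steps. Tuning weights or stepsizes by unrolled differentiation approximates this planning problem.

**`Window(h)`.** The server reweights the last $h$ rounds with arbitrary real coefficients:

$$x^{t+1}\in\arg\min\big\{f(x):x\in x^t+\operatorname{span}\{g_i^k:i\le n,\ t-h<k\le t\}\big\}.$$

### 2.2 The proposed method

> **Algorithm 1: `MeritSum`**
>
> 1. **Input:** $x^0$. Set $S_i^0=0$ for all $i$.
> 2. **For** $t=0,1,\dots$:
> 3. &emsp; Send $x^t$ to the clients and receive $g_1^t,\dots,g_n^t$.
> 4. &emsp; Set $S_i^{t+1}=S_i^t+(t+1)g_i^t$ for all $i$.
> 5. &emsp; Set $V^{t+1}=\operatorname{span}\{x^t-x^0,\ g_1^t,\dots,g_n^t,\ S_1^{t+1},\dots,S_n^{t+1}\}$.
> 6. &emsp; Choose $x^{t+1}\approx\arg\min\{f(x):x\in x^0+V^{t+1}\}$.

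The server stores $O(n)$ vectors, as in `MeritFed`. The *full-memory version* instead lets $V^{t+1}$ be the span of all replies so far.

### 2.3 Auxiliary problem in Line 6

For convex $f$, Line 6 is a convex problem in at most $2n+1$ variables. We say that it is solved to accuracy $\delta$ if $x^{t+1}\in x^0+V^{t+1}$ and

$$f(x^{t+1})\le\min\Big\{f(x^t),\ \inf_{x^0+V^{t+1}}f+\delta\Big\},\qquad\langle\nabla f(x^{t+1}),x^{t+1}-x^0\rangle\le\delta.\tag{2}$$

An exact minimizer satisfies (2) with $\delta=0$. For $\delta>0$ a solution always exists: take a point that satisfies the first condition, and minimize $f$ on the segment joining it to $x^0$.

## 3 Convergence Analysis

**Assumption 3.1.** The friends' samples are independent across clients and rounds. For $i\in\mathcal G$ and all $x$,
$$\mathbb E g_i(x,\xi_i^t)=\nabla f(x),\qquad \mathbb E\|g_i(x,\xi_i^t)-\nabla f(x)\|^2\le\sigma^2.$$

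**Assumption 3.2.** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$.

**Assumption 3.3.** Every $x$ with $f(x)\le f(x^0)$ satisfies $\|x-x^*\|\le R$.

Under these assumptions, the averaged iterate of a tuned `SGD Ideal` has error $O(LR^2/T+\sigma R/\sqrt{GT})$; see (8) below. Define

$$\Phi(T,h)=\min\Big\{\Big(\frac{L\sigma^2R^4}{GT}\Big)^{1/3},\ \frac{\sigma R}{\sqrt{Gh}}\Big\}.$$

Our main result is the following. Its proof is in Appendix A.

**Theorem 3.4.** Let $L,\sigma,R>0$, $G\ge1$ and $1\le h\le T$.

(i) There is an instance with $n=G$ satisfying Assumptions 3.1–3.3 on which the following holds with probability at least $0.99$. For every version of `Ahead(h)` and for `Window(h)`, every convex combination $\hat x$ of $x^0,\dots,x^T$ satisfies
$$f(\hat x)-f^*\ge2^{-20}\min\{\Phi(T,h),LR^2\}.$$
The sample losses are convex and $L$-smooth. The gradient noise is additive, symmetric and of norm $\sigma$.

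(ii) Suppose that Assumptions 3.1–3.3 hold, $h$ divides $T$, and every $W_t$ contains $\{w\ge0:\sum_iw_i\le1/L\}$. Whatever the other clients do, the block version of `Ahead(h)` satisfies
$$\mathbb Ef(x^T)-f^*\le\frac{4LR^2}{T}+2\Phi(T,h).$$

For fixed $L,\sigma,R,G$, looking $T^{2/3}$ rounds ahead is thus no better in order than looking one round ahead. Beyond that point, the worst-case error of the whole run is that of a single block. Matching `SGD Ideal` requires $h=\Omega(T)$.

Rule (1) is not a case of `Ahead(1)`, because its weights must sum to one. The next theorem, proved in Appendix B, shows that this constraint does not protect it.

**Theorem 3.5.** Let $n=G\ge2$, $0<\mu\le L$, $\sigma>0$ and $T\ge(L/\mu)^2$. Set $R^2=L\sigma^2/(32\mu^3GT)$. There is a $\mu$-strongly convex quadratic instance on $\mathbb R^3$ satisfying Assumptions 3.1–3.3 with the following property. With probability at least $1/2$, for all stepsizes $\gamma_t\ge0$, every convex combination $\hat x$ of the iterates $x^0,\dots,x^T$ of (1) satisfies
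$$f(\hat x)-f^*\ge\frac{L\sigma^2}{256\mu^2GT}\ge\frac1{26}\Big(\frac{L\sigma^2R^4}{GT}\Big)^{1/3}.$$

For any prescribed $L,\sigma,R,G$, a suitable $\mu$ exists once $T$ is large. On this instance, a tuned `SGD Ideal` has error $O(\sigma^2/(\mu GT))$ (Stich, 2019), which is smaller by a factor of order $L/\mu$. The upper bounds of Tupitsa et al. (2024) remain valid, but they do not imply that `MeritFed` is as fast as `SGD Ideal`.

For the positive result, let $\mathbb E_t$ denote expectation given everything before round $t$. The proof is in Appendix C.

**Theorem 3.6.** Let Assumption 3.2 hold, let $\|x^0-x^*\|\le R$, and run `MeritSum` with accuracy $\delta$. Let $w\in\mathbb R^n$ be any fixed vector such that $v^t=\sum_iw_ig_i^t$ satisfies, for all $t$,
$$\|\mathbb E_tv^t-\nabla f(x^t)\|\le\zeta,\qquad\mathbb E_t\|v^t-\nabla f(x^t)\|^2\le\rho^2.\tag{3}$$
Then for every $T\ge1$,
$$\mathbb Ef(x^T)-f^*\le\frac{16LR^2}{T^2}+\frac{6\rho R}{\sqrt T}+4\zeta R+9R\sqrt{L\delta}+2\delta.$$
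For the full-memory version, the same bound holds for every adapted sequence $v^t\in\operatorname{span}\{g_1^t,\dots,g_n^t\}$ that satisfies (3).

Under Assumption 3.1, uniform weights on $\mathcal G$ give $\zeta=0$ and $\rho=\sigma/\sqrt G$. The first two terms are then optimal among methods that stay in $x^0$ plus the span of the received gradients, even if these methods know $\mathcal G$ and can evaluate $f$ (Appendix A.5).

The method never sees $w$, so it also obtains the best trade-off between bias and variance that the other clients offer. With full memory, the comparison weights may depend on the round and on the samples. This covers friends that change between rounds. It also covers clients with other distributions, whose gradients are corrected by density ratios that the server does not know.

## 4 Conclusion

On convex problems, choosing weights by their effect on the loss over $h$ rounds cannot match averaging in the worst case unless $h$ is comparable to $T$. Adding a summary of the whole history to the search restores the optimal rate and gives acceleration.

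The results have limitations. The hard instances depend on $T$ and $h$. The lower bounds do not cover preconditioned updates or momentum carried beyond the horizon. Theorem 3.6, like the analysis of `MeritFed`, assumes an accurate auxiliary solver and does not count the validation samples it needs. We report no experiments.

## Appendix A. Proof of Theorem 3.4

### A.1 The instance

Set $N=2Gh$, $\nu=\sigma^2/N$, and

$$m=\min\Big\{2^{-17}\sqrt\nu,\ \ 2^{-8}\Big(\frac{L\sigma^2R}{GT}\Big)^{1/3},\ \ \frac{LR}4\Big\},\qquad M=512m.$$

Then $M\le\sqrt\nu/256$. Let $H_c$ be the Huber function, equal to $Lr^2/2$ for $|r|\le c/L$ and to $c|r|-c^2/(2L)$ otherwise. For $x=(s,z)\in\mathbb R\times\mathbb R^{d_0}$ with $d_0=200G^2T^2$, define

$$f(s,z)=H_m(s)+\psi(z),\qquad\psi(z)=H_M(\|z\|),\qquad x^0=(R,0).$$

This function is convex and $L$-smooth, with $f^*=f(0)=0$. The two parts of its gradient have norms at most $m$ and $M$. Since $r\mapsto H_m(\sqrt r)$ is concave and vanishes at zero, it is subadditive. Together with $H_M\ge H_m$, this gives $f(x)\ge H_m(\|x\|)$, so Assumption 3.3 holds.

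A sample $\xi$ is a uniformly random signed coordinate vector of the $z$-space. Its loss is $f(x)+\sigma\langle\xi,z\rangle$, so $g(x,\xi)=\nabla f(x)+\sigma\xi$. At most $2GT$ samples are involved. With probability at least $0.99$ their coordinates are all distinct, and we work on this event.

The vector $\nabla\psi(z)$ is a multiple of $z$. By induction, the $z$-part of each iterate or planned point is supported on the coordinates of samples from earlier rounds. Samples from the current and later rounds are therefore orthogonal to that point and to its gradient.

It suffices to show that all iterates have $s\ge R/2$. Their convex combinations then satisfy $f\ge H_m(R/2)\ge mR/4$, which gives (i).

**Lemma A.1.** Let $D=(D_s,D_z)=\sum_ja_jg_j$, where $g_j=\nabla f(y_j)+\sigma\xi_j$, the points $y_j$ are arbitrary, and the sum runs over at most $N$ distinct samples. Put $A=\sqrt N\|a\|_2$. Then

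$$|D_s|\le mA,\qquad\tfrac12\sqrt\nu A\le\|D_z\|\le2\sqrt\nu A.\tag{4}$$

Suppose also that $x=(s,z)$ has $L\|z\|\le M/2$, that for each $j$ either $\xi_j$ or $g_j$ is orthogonal to $\nabla f(x)$, and that $f(x-D)\le f(x)$. Then

$$A\le A_0:=\frac{8M^2}{L\nu}.$$

*Proof.* We have $\|a\|_1\le A$ and $\|\sigma\sum_ja_j\xi_j\|=\sqrt\nu A$. The gradient terms contribute at most $mA$ to $D_s$ and $MA$ to $D_z$. This proves (4).

Orthogonality gives $|\langle\nabla f(x),g_j\rangle|\le(m+M/2)(m+M)\le M^2$. Hence $\langle\nabla f(x),D\rangle\le M^2A$.

Assume $A>0$ and consider
$$B(\theta)=\psi(z-\theta D_z)-\psi(z)+\theta\langle\nabla\psi(z),D_z\rangle.$$
It is convex, with $B(0)=0$, and equals $L\theta^2\|D_z\|^2/2$ as long as $\theta\|D_z\|\le M/(2L)$. Apply $B(1)\ge B(\theta)/\theta$ at the largest such $\theta\le1$. This gives
$$B(1)\ge\tfrac12\|D_z\|\min\{L\|D_z\|,M/2\}.$$
Convexity of $H_m$ gives $0\ge f(x-D)-f(x)\ge-M^2A+B(1)$. By (4),

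$$\min\Big\{\frac{L\sqrt\nu A}2,\frac M2\Big\}\le\frac{4M^2}{\sqrt\nu}.$$

The right side is less than $M/2$, so $A\le A_0$. ∎

By (4) and the choice of $M$, the inequality $A\le A_0$ implies

$$LA\le2^{-13},\qquad|D_s|\le m/L,\qquad L\|D_z\|\le M/16.\tag{5}$$

### A.2 Lower bound for `Ahead(h)`

Write $Z=L^2\|z\|^2$. We show that, from any point with $Z\le2m^2$ and $s\ge R/2$, every step of an optimal plan preserves $Z\le2m^2$ and lowers $s$ by at most $4m^3G/(L\sigma^2)$. Over $T$ steps these decrements sum to less than $R/2$, so (i) follows by induction over the plans.

The zero plan is feasible, so an optimal plan does not increase $f$. Its samples are orthogonal to the gradient at its starting point. By Lemma A.1, its coefficients satisfy $A\le A_0$.

For any plan with $A\le A_0$, apply (5) to its partial sums. The whole plan stays in the region $s\ge m/L$, $L\|z\|\le M$, where $\nabla f=(m,Lz)$. Put $\alpha_k=\sum_iw_i^k$ and $q_k=\sigma^2\|w^k\|^2$. Orthogonality gives

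$$s_{k+1}=s_k-m\alpha_k,\qquad Z_{k+1}=(1-L\alpha_k)^2Z_k+L^2q_k,\tag{6}$$

and the final loss is
$$f(y^h)=H_m(s_0)-m^2\sum_k\alpha_k+\frac{Z_h}{2L}.$$

In the optimal plan, replace one vector $w^k$ by $\lambda w^k$ with $\lambda\in[0,1]$. The new plan is feasible and still has $A\le A_0$. The derivative of the final loss at $\lambda=1$ must therefore be nonpositive:

$$-m^2\alpha_k+\Pi_k\big(-\alpha_k(1-L\alpha_k)Z_k+Lq_k\big)\le0,\qquad\Pi_k=\prod_{l>k}(1-L\alpha_l)^2.$$

Since $L\sum_l|\alpha_l|\le2^{-13}$, we have $\Pi_k\ge1/2$. Rearranging gives $L(\alpha_k^2Z_k+q_k)\le\alpha_k(Z_k+m^2/\Pi_k)$. Hence $\alpha_k\ge0$ and

$$L(\alpha_k^2Z_k+q_k)\le\alpha_k(Z_k+2m^2).\tag{7}$$

Substituting (7) into (6) yields
$$Z_{k+1}\le(1-L\alpha_k)Z_k+L\alpha_k\cdot2m^2,$$
so $Z_k\le2m^2$ throughout the plan. Finally, $q_k\ge\sigma^2\alpha_k^2/G$, and (7) gives $\alpha_k\le4m^2G/(L\sigma^2)$. This proves the claim.

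### A.3 Lower bound for `Window(h)`

Split the run into blocks of $h$ rounds. We show by induction that each block starts at a point $x=(s,z)$ with $L\|z\|\le M/2$.

Every iterate produced in the block has loss at most $f(x)$. It differs from $x$ by a combination of gradients from this block and the previous one. The previous block's gradients are orthogonal to $\nabla f(x)$, by optimality of $x$. So are the current block's samples. Lemma A.1 and (5) therefore apply to every iterate of the block.

In particular, $s$ moves by at most $mA_0$ during the block. If the block ends at $x^+=(s^+,z^+)$, then

$$\psi(z^+)-\psi(z)\le f(x^+)-f(x)+b,\qquad b:=m^2A_0=\frac{2^{-15}M^4}{L\nu}.$$

If $L\|z\|\le M/4$, then $\psi(z^+)\le M^2/(32L)+b\le M^2/(8L)$. Hence $L\|z^+\|\le M/2$.

Otherwise, (5) shows that every iterate of the block has gradient norm $\Gamma\ge M/8$. At such an iterate, the average $\bar g$ of the new replies satisfies
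$$\langle\nabla f,\bar g\rangle=\Gamma^2,\qquad\|\bar g\|^2=\Gamma^2+\sigma^2/G\le4h\nu.$$
By smoothness, a line search along $\bar g$ lowers $f$ by at least $\Gamma^4/(8Lh\nu)\ge b/h$, and `Window(h)` does at least as well. Over a full block, $f(x^+)\le f(x)-b$, so $\psi(z^+)\le\psi(z)$. This completes the induction.

There are at most $2T/h$ blocks. The total movement of $s$ is thus at most
$$\frac{2T}{h}\,mA_0=\frac{2^{23}m^3GT}{L\sigma^2}\le\frac R2.$$
Part (i) is proved.

### A.4 Upper bound

Let $v=\sigma^2/G$, and let $\bar g$ denote the friends' average gradient. Any run of `SGD Ideal` with stepsizes in $[0,1/L]$, even stepsizes chosen in hindsight, is a feasible plan. The loss does not increase from one block to the next. We use two comparison plans.

**First plan.** Fix $\gamma\le1/L$. In each round, move from $y$ to $y-\gamma\bar g$ if this lowers $f$, and stay otherwise. At the end of each block, reset $y$ to the iterate of `Ahead(h)`, which can only lower $f$.

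The expected gaps $e_t$ of this process are nonincreasing. Convexity and Assumption 3.3 give $\|\nabla f(y)\|\ge(f(y)-f^*)/R$. Smoothness and Jensen's inequality then give

$$e_{t+1}\le e_t-\frac{\gamma e_t^2}{2R^2}+\frac{L\gamma^2v}2.$$

If $e_T^2>2L\gamma vR^2$, then $e_{t+1}\le e_t-\gamma e_t^2/(4R^2)$ for all $t<T$, and $1/e_t$ grows by at least $\gamma/(4R^2)$ per round. In either case,
$$e_T\le\max\Big\{\frac{4R^2}{\gamma T},\ R\sqrt{2L\gamma v}\Big\}.$$
The choice $\gamma=\min\{1/L,\ 2(R^2/(LvT^2))^{1/3}\}$ gives $e_T\le4LR^2/T+2(LvR^4/T)^{1/3}$.

**Second plan.** Run $y^{k+1}=y^k-\gamma\bar g^k$ from the block's starting point $x$, with $\gamma\le1/L$, and stop at the best iterate. Condition on the start of the block and fix a point $u$. Smoothness and convexity give
$$f(y^{k+1})-f(u)\le\langle\nabla f(y^k),y^{k+1}-u\rangle+\tfrac L2\|y^{k+1}-y^k\|^2.$$
Replacing $\nabla f(y^k)$ by $\bar g^k$ costs at most $\gamma v$ in expectation. Moreover,
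$$2\gamma\langle\bar g^k,y^{k+1}-u\rangle=\|y^k-u\|^2-\|y^{k+1}-u\|^2-\|y^{k+1}-y^k\|^2.$$
Summing gives the standard bound

$$\frac1h\sum_{k=1}^h\mathbb Ef(y^k)-f(u)\le\frac{\|x-u\|^2}{2\gamma h}+\gamma v.\tag{8}$$

Take $u=x+\theta(x^*-x)$ with $\theta\in(0,1]$, and $\gamma=\min\{1/L,\ \theta R/\sqrt{2hv}\}$. The expected gap $E_j$ after $j$ blocks satisfies
$$E_{j+1}\le(1-\theta)E_j+\frac{LR^2\theta^2}{2h}+\theta R\sqrt{2v/h}.$$
With $\theta=2/(j+2)$, induction gives $E_j\le2LR^2/(h(j+2))+R\sqrt{2v/h}$ for $j\ge1$. Setting $j=T/h$ and taking the better of the two bounds proves (ii). ∎

### A.5 Optimality of the rate in Theorem 3.6

Take $h=T$ and $x=x^0$ in Lemma A.1. Any point of $x^0$ plus the span of $GT$ gradients either has loss above $f(x^0)$ or, by (5), has $s\ge R/2$. In both cases its gap is at least $mR/4$.

The quantity $(L\sigma^2R^4/(GT))^{1/3}$ is a weighted geometric mean of $LR^2$ and $\sigma R/\sqrt{GT}$. The gap is therefore at least $2^{-20}\min\{\sigma R/\sqrt{GT},LR^2\}$. The lower bound $\Omega(LR^2/T^2)$ for span methods already holds for a noiseless quadratic (Nesterov, 2004, Theorem 2.1.7).

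## Appendix B. Proof of Theorem 3.5

Put $\kappa=L/\mu$, $P_0=\mu^2R^2$ and $p=4P_0/\sigma^2=\kappa/(8GT)\le1$. On $\mathbb R\times\mathbb R^2$, let
$$f(s,z)=\tfrac\mu2s^2+\tfrac L2\|z\|^2,\qquad x^0=(R,0).$$
Assumptions 3.2 and 3.3 hold. Let $e(z)$ be a unit vector of the $z$-plane orthogonal to $z$.

We use a rarely informative oracle, as in Arjevani et al. (2023). Where $\|\nabla f(x)\|^2>2P_0$, it returns $\nabla f(x)$. Elsewhere it returns
$$g=\frac\chi p\Big(\nabla f(x)+\epsilon\sqrt{2P_0}\,e(z)\Big),$$
where $\chi$ is Bernoulli$(p)$ and $\epsilon$ is an independent uniform sign. This reply is unbiased and has second moment at most $4P_0/p=\sigma^2$.

Call a sample *active* if $\chi=1$. The expected number of active samples is $\kappa/8$, so it exceeds $\kappa/2$ with probability at most $1/4$. Some round contains two active samples with probability at most $TG^2p^2/2\le1/128$. We exclude both events.

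Write $P=\mu^2s^2$ and $Z=L^2\|z\|^2$. We claim that $P,Z\le P_0$ throughout. Given this bound, a round without an active sample leaves $x$ unchanged.

In a round with one active sample, some other client sends zero. Rule (1) then minimizes $f(x-au)$ over $a\in[0,\gamma_t/p]$, where $u=\nabla f(x)\pm\sqrt{2P_0}\,e(z)$. We have
$$f(x-au)=f(x)-a(P+Z)+\tfrac{a^2}2\big(\mu P+L(Z+2P_0)\big).$$
The minimizer satisfies $aL(Z+2P_0)\le P+Z$, and in particular $aL\le1$. Therefore
$$Z^+=Z-2aLZ+(aL)^2(Z+2P_0)\le(1-aL)Z+aLP\le P_0.$$
Also $s^+=(1-a\mu)s\in[(1-1/\kappa)s,\ s]$. This proves the claim.

At most $\kappa/2$ rounds contain an active sample, so Bernoulli's inequality gives $s\ge R/2$ at all iterates. Hence $f(\hat x)\ge\mu R^2/8$. Substituting the definition of $R$ gives both stated bounds. ∎

## Appendix C. Proof of Theorem 3.6

Let $e_t=\mathbb Ef(x^t)-f^*$, which is nonincreasing by (2). Fix $0<\eta\le1/(8L)$. For the analysis only, let $u^t$ be the projection of
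$$x^0-\eta\sum_{k<t}(k+1)v^k$$
onto the ball of radius $R$ around $x^0$. The dual averaging inequality (Nesterov, 2009) holds for every sequence $(v^t)$ and states that

$$\sum_{t<T}(t+1)\langle v^t,u^t-x^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{t<T}(t+1)^2\|v^t\|^2.\tag{9}$$

The vector $u^t-x^0$ is a multiple of $\sum_iw_iS_i^t$, so it belongs to $V^t$, where $V^0=\{0\}$. In the full-memory version it belongs to $V^t$ for every admissible sequence $(v^t)$. The rest of the proof is the same for both versions.

The projection of $\nabla f(x^t)$ onto $V^t$ has norm at most $\sqrt{2L\delta}$. Otherwise a gradient step within $x^0+V^t$ would lower $f$ by more than $\delta$. By convexity and (2),
$$f(x^t)-f^*\le\langle\nabla f(x^t),x^t-x^*\rangle\le\delta+R\sqrt{2L\delta}+\langle\nabla f(x^t),u^t-x^*\rangle.$$
The point $u^t$ is determined before round $t$, and $\|u^t-x^*\|\le2R$. Thus

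$$e_t\le\mathbb E\langle v^t,u^t-x^*\rangle+\beta,\qquad\beta:=\delta+R\sqrt{2L\delta}+2\zeta R.\tag{10}$$

Next, $x^t-v^t/L$ lies in $x^0+V^{t+1}$. Smoothness and (2) give
$$f(x^{t+1})\le f(x^t)-\frac{\|\nabla f(x^t)\|^2}{2L}+\frac{\|v^t-\nabla f(x^t)\|^2}{2L}+\delta.$$
Put $\tau^2=\rho^2+L\delta$. Since $\|v^t\|^2\le2\|\nabla f(x^t)\|^2+2\|v^t-\nabla f(x^t)\|^2$, we obtain

$$\mathbb E\|v^t\|^2\le4L(e_t-e_{t+1})+4\tau^2.\tag{11}$$

Let $Q=\sum_{t<T}(t+1)e_t$ and $K=T(T+1)/2$. Summation by parts gives $\sum_{t<T}(t+1)^2(e_t-e_{t+1})\le2Q$. Combining (9), (10) and (11),
$$Q\le\frac{R^2}{2\eta}+4\eta LQ+2\eta\tau^2TK+\beta K.$$
Since $4\eta L\le1/2$ and $Q\ge Ke_T$, it follows that
$$e_T\le\frac{2R^2}{\eta T^2}+4\eta T\tau^2+2\beta.$$

Choose $\eta=\min\{1/(8L),\ R/(\tau\sqrt{2T^3})\}$. Then
$$e_T\le\frac{16LR^2}{T^2}+\frac{4\sqrt2\,\tau R}{\sqrt T}+2\beta.$$
The inequality $\tau\le\rho+\sqrt{L\delta}$ completes the proof. ∎
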